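\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Lower bounds on the complexity of the joint $*$-limits of circulant-type matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bose and Vishwakarma wrote the $*$-limits of random Toeplitz and Hankel matrices as normalized sums of two Gaussian or two symmetrized Rayleigh variables. They left open the dependence between the two summands. We give an explicit formula for all the joint moments, and prove two lower bounds which limit how far it can be simplified.

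First, suppose that the state of an alternating product of $2k$ polynomials in the summands is written as a sum of terms, each of which factorizes between the two summands. Then at least $\lfloor k/3\rfloor!$ terms are needed, while $4^k$ suffice under classical, free or half independence. Second, computing the moment of a given word $w$ in the two summands is \#P-hard, even with relative error $2^{-|w|^{\varepsilon}}$ for any fixed $0<\varepsilon\le1$. The same hardness holds for the joint limit of a Gaussian circulant matrix and $\mathrm{diag}(e^{\iota\theta j/n})$, for every fixed non-zero $\theta\in[-\pi,\pi]$. Thus, unless $\mathrm{FP}=\#\mathrm{P}$, none of these limits obeys an efficiently computable rule of independence.
\end{abstract}

\section{Introduction}\label{intro}

A non-commutative $*$-probability space (NCP) consists of a unital $*$-algebra and a unital linear functional $\varphi$ on it, the state. A \emph{word} $w$ in some variables of an NCP is a finite product of these variables and their adjoints. Its number of letters is $|w|$, and the numbers $\varphi(w)$ are the joint moments. Random matrices converge in $*$-distribution when $\varphi_n=n^{-1}\E\Tr$ converges on every word.

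A notion of independence is a rule which produces the joint moments from the marginal ones. Three such rules arise from patterned matrices. Independent symmetric circulant, Wigner and reverse circulant matrices have limits which are respectively independent, free and half independent (see \cite{BHS} for these results and the definitions). In all three cases, the moment of a word in two of the limit variables can be found in time polynomial in its length.

Let $\{c_j\}$ and $\{\tilde c_j\}$ be independent sequences of iid standard Gaussian random variables, and index rows and columns by $0,\dots,n-1$. The circulant $C_n$ has $(i,j)$th entry $c_{j-i\,(\mathrm{mod}\ n)}$. The skew-circulant $S_n$ has $(i,j)$th entry $\tilde c_{j-i}$ if $j\ge i$, and $-\tilde c_{n+j-i}$ otherwise. Let $J_n$ be the exchange matrix, and let $D_n(\theta)=\mathrm{diag}(e^{\iota\theta j/n})_{0\le j<n}$, where $\theta\in[-\pi,\pi]$ and $\iota^2=-1$. Denote the $*$-limits of $n^{-1/2}C_n$, $n^{-1/2}S_n$ and $D_n(\theta)$ by $N$, $\tilde N$ and $d(\theta)$, and those of $n^{-1/2}C_nJ_n$ and $n^{-1/2}S_nJ_n$ by $Y_1$ and $Y_2$. Put $Z=(N+N^*)/\sqrt2$ and $\tilde Z=(\tilde N+\tilde N^*)/\sqrt2$. The pairs
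\begin{equation}\label{pairs}
(N,\tilde N),\qquad (Z,\tilde Z),\qquad (Y_1,Y_2)
\end{equation}
have complex Gaussian, real Gaussian and symmetrized Rayleigh marginals.

The limiting spectral distributions (LSD) of symmetric Toeplitz and Hankel matrices go back to \cite{BDJ,HM}. Bose and Vishwakarma \cite{BV} showed that the $*$-limits of the non-symmetric Toeplitz, symmetric Toeplitz and Hankel matrices are the sums, divided by $\sqrt2$, of the three pairs in \eqref{pairs}. They left open the dependence within these pairs, and also that between $N$ and $d(\theta)$, noting that it is none of the three standard ones (see their Remarks 2.1, 4.1 and 4.2). A similar observation for independent copies of Toeplitz or Hankel matrices is in \cite{BHS}. Such observations exclude one candidate rule at a time. They leave room for some other rule which is just as simple, and the purpose of this article is to exclude that possibility.

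In Section \ref{sec2}, we identify the dependence. Each joint moment is a weighted sum over closed walks in an iid Gaussian scenery. This step is elementary. It uses the passage to the Fourier basis by which Sen and Vir\'ag \cite{SV} studied the Toeplitz matrix.

In Section \ref{sec3}, we prove an unconditional lower bound. For each pair in \eqref{pairs}, a formula for $\varphi(a_1b_1\cdots a_kb_k)$ whose terms separate the polynomials $a_i$ in the first variable from the polynomials $b_i$ in the second needs at least $\lfloor k/3\rfloor!$ terms. The formula of Section \ref{sec2} gives at most $(4k)^k$.

In Section \ref{sec4}, we drop all restrictions on the form of the rule. We show that the joint moments of the three pairs, and of $(N,d(\theta))$ for every fixed $\theta\ne0$, are \#P-hard to compute. Hardness of Gaussian expectations is familiar when the number of independent variables grows with the input, see for example \cite{MR}. Here there are only two variables, with a fixed joint distribution, so the whole instance has to be encoded in the order of the letters. We know of no earlier lower bound of either kind for these limits.

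Two devices in the reduction are borrowed. Removing unwanted configurations by making them carry factorials divisible by a prime is an idea of Brightwell and Winkler \cite{BW}. Lemma \ref{lem:vand} is a numerical variant of the hardness argument for monomial symmetric polynomials of Curticapean, Limaye and Srinivasan \cite{CLS}.

Our results concern the joint moments of the summands. We prove no lower bound for the moments of the Toeplitz and Hankel LSD themselves.

\section{Joint $*$-limit of circulant, skew-circulant and diagonal matrices}\label{sec2}

Let $\{\zeta_x: x\in\frac12\Z\}$ be iid standard complex Gaussian random variables, and let
\[
h(s)=\int_0^1e^{2\pi\iota st}\,\mathrm dt=e^{\pi\iota s}\,\frac{\sin\pi s}{\pi s}.
\]
Thus $h(-s)=\overline{h(s)}$, and $h(s)=\iota/(\pi s)$ for $s\in\Z+\frac12$. Write $N_0=N$ and $N_{1/2}=\tilde N$. Since $C_n$ and $S_n$ are normal, a polynomial $f$ in $z$ and $\bar z$ can be applied to them and to their limits. We shall use Young's inequality on $\Z$ and on $\Z/n\Z$ in the following form: for $k\ge2$ and non-negative $g_i$,
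\begin{equation}\label{young}
\sum_{m_1+\dots+m_k=0}\ \prod_{i=1}^kg_i(m_i)\le\prod_{i=1}^k\|g_i\|_{k/(k-1)}.
\end{equation}

\begin{theorem}\label{thm:walk}
For $1\le i\le k$, let $f_i$ be a polynomial in $z$ and $\bar z$, let $\epsilon_i\in\{0,\frac12\}$, and let $j_i\in\Z$. Then
\begin{equation}\label{walk}
\varphi\Big(\prod_{i=1}^kf_i(N_{\epsilon_i})\,d(\theta)^{j_i}\Big)
=\sum_{x}\ \prod_{i=1}^kh\Big(x_{i+1}-x_i+\frac{j_i\theta}{2\pi}\Big)\ \E\prod_{i=1}^kf_i(\zeta_{x_i}).
\end{equation}
The sum is over $x_i\in\Z+\epsilon_i$ with $x_1=x_{k+1}=\epsilon_1$, and it converges absolutely.
\end{theorem}

\begin{remark}\label{rem:model}
(i) Formula \eqref{walk} has a simple reading in $L^2[0,1]$. The variables $N$ and $\tilde N$ multiply the function $e^{2\pi\iota xt}$ by $\zeta_x$, for $x\in\Z$ and $x\in\Z+\frac12$ respectively, and $d(\theta)$ is multiplication by $e^{\iota\theta t}$. The summand in \eqref{walk} is unchanged when the same integer is added to all the $x_i$. Hence any other index may be fixed in place of $x_1$.

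(ii) The theorem covers $(Z,\tilde Z)$ directly. It also covers $(Y_1,Y_2)$, because $C_nJ_n=J_nC_n^*$, $S_nJ_n=J_nS_n^*$ and $J_n^2=I$. Indeed, in a word of even length, we may replace $Y_1,Y_2$ by $N,\tilde N$ at the odd positions, and by $N^*,\tilde N^*$ at the even positions. Words of odd length have moment zero, by the symmetry of the entries.
\end{remark}

\begin{proof}[{\bf Proof of Theorem \ref{thm:walk}}]
For real $x$, let $v_x=n^{-1/2}(e^{2\pi\iota xl/n})_{0\le l<n}$. The vectors $v_x$, $x\in\Z/n\Z$, form an orthonormal eigenbasis of $n^{-1/2}C_n$, with eigenvalues
\[
\zeta_x^{(n)}=n^{-1/2}\sum_{l=0}^{n-1}c_le^{2\pi\iota xl/n}.
\]
The same holds for $n^{-1/2}S_n$ and $x\in(\Z+\frac12)/n\Z$, with $\tilde c_l$ in place of $c_l$. For $x,y$ in the same one of these two sets, $\E\zeta_x^{(n)}\overline{\zeta_y^{(n)}}$ and $\E\zeta_x^{(n)}\zeta_y^{(n)}$ are the indicators of $x\equiv y$ and $x\equiv-y$ (mod $n$). So the eigenvalues with $0<x<n/2$ are iid standard complex Gaussian, and so are those with $n/2<x<n$.

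Further, $D_n(\theta)v_x=v_{x+\theta/2\pi}$ and $v_x^*v_y=h_n(y-x)$, where
\[
h_n(s)=\frac1n\sum_{l=0}^{n-1}e^{2\pi\iota sl/n}\to h(s),\qquad
|h_n(s)|\le\min\Big\{1,\frac1{2\,\mathrm{dist}(s,n\Z)}\Big\}.
\]
On inserting the spectral decompositions, the value of $\varphi_n$ on the matrix product corresponding to \eqref{walk} becomes
\begin{equation}\label{finite}
\frac1n\sum_{x_i\in(\Z+\epsilon_i)/n\Z}\ \prod_{i=1}^kh_n\Big(x_{i+1}-x_i+\frac{j_i\theta}{2\pi}\Big)\ \E\prod_{i=1}^kf_i(\zeta^{(n)}_{x_i}).
\end{equation}
By H\"older's inequality, the expectations are bounded uniformly in $n$ and $x$. The case $k=1$ is now clear, so let $k\ge2$.

Write $x_{i+1}-x_i\equiv m_i+\epsilon_{i+1}-\epsilon_i$ with integers $m_i\in(-n/2,n/2]$. Then $\sum m_i\equiv0$ (mod $n$). The $i$th factor $h_n$ is bounded by $g(m_i)=C/(1+|m_i|)$, with $C$ independent of $n$. Since $g\in\ell^{k/(k-1)}(\Z)$, \eqref{young} shows that the contribution of the terms with $\max|m_i|>M$ tends to $0$ as $M\to\infty$, uniformly in $n$. The same bound gives the absolute convergence of \eqref{walk}.

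Now fix $M$. For large $n$, the remaining terms have $\sum m_i=0$. Except for $O(kM)$ values of $x_1$, all their indices lie in $(0,n/2)$, or all lie in $(n/2,n)$. Hence this part of \eqref{finite} converges to the corresponding part of \eqref{walk}. Letting $M\to\infty$ finishes the proof.
\end{proof}

Let $\mathcal P(k)$ be the set of all partitions of $\{1,\dots,k\}$. For $\rho,\sigma\in\mathcal P(k)$, define
\begin{equation}\label{Gamma}
\Gamma(\rho,\sigma)=\sum_{x,y}\ \prod_{i=1}^kh(y_i-x_i)\,h(x_{i+1}-y_i).
\end{equation}
Here $x\in\Z^k$ is constant on each block of $\rho$, with $x_1=x_{k+1}=0$, and $y\in(\Z+\frac12)^k$ is constant on each block of $\sigma$. Different blocks may have the same value. For $a_i=f_i(N)$, let $\kappa_\rho(a)$ be the product, over $B\in\rho$, of the classical joint cumulants of $\{f_i(\zeta_0):i\in B\}$. The same notation is used for polynomials in $\tilde N,\tilde N^*$.

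\begin{corollary}\label{cor:rule}
If the $a_i$ are polynomials in $N,N^*$, and the $b_i$ are polynomials in $\tilde N,\tilde N^*$, then
\begin{equation}\label{rule}
\varphi(a_1b_1\cdots a_kb_k)=\sum_{\rho,\sigma\in\mathcal P(k)}\Gamma(\rho,\sigma)\,\kappa_\rho(a)\,\kappa_\sigma(b).
\end{equation}
\end{corollary}

\begin{proof}
Expand the expectation in \eqref{walk} in cumulants. A cumulant which involves two different sites vanishes, by independence.
\end{proof}

\begin{example}\label{ex:low}
If $a_1,a_2,b_1,b_2$ are centered, then only one term of \eqref{rule} survives. Its coefficient is $\sum_{y\in\Z+1/2}(\pi y)^{-4}=1/3$, so that
\[
\varphi(a_1b_1a_2b_2)=\tfrac13\,\varphi(a_1a_2)\,\varphi(b_1b_2).
\]
The coefficient would be $0$ for free variables and $1$ for independent ones. In particular, $\varphi(N\tilde NN^*\tilde N^*)=1/3$. The last remark in Section 4 of \cite{BV} has $2/3$ for this moment. That count omits the indices which wrap around modulo $n$, and these contribute $-1/3$. We do not use the moment formulae of \cite{BV}.
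\end{example}

\section{Number of terms in a rule for the joint moments}\label{sec3}

For a pair of variables, let $R_k$ be the least $R$ for which there are functions $F_j$ and $G_j$ such that
\begin{equation}\label{sep}
\varphi(a_1b_1\cdots a_kb_k)=\sum_{j=1}^RF_j(a_1,\dots,a_k)\,G_j(b_1,\dots,b_k)
\end{equation}
for all $*$-polynomials $a_i$ in the first variable and $b_i$ in the second. No linearity or computability is required of $F_j$ and $G_j$. So \eqref{sep} allows for any choice of cumulants, indexed by any family of objects.

For independent variables, $R_k=1$. For free variables, Theorem 14.4 of \cite{NS} gives \eqref{sep} with one term for each non-crossing partition of $\{1,\dots,k\}$, and hence $R_k\le4^k$. For half independent variables, split each of the $2k$ polynomials into its even and odd parts. Depending only on the chosen parities, the state is either $0$ or $\varphi(a_1\cdots a_k)\varphi(b_1\cdots b_k)$. Again $R_k\le4^k$.

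\begin{theorem}\label{thm:rank}
For each of the pairs in \eqref{pairs} and every $k\ge1$,
\[
\lfloor k/3\rfloor!\ \le\ R_k\ \le\ (4k)^k .
\]
\end{theorem}

\begin{proof}
For the two Gaussian pairs, \eqref{rule} gives $R_k\le\#\mathcal P(k)\le k^k$. For $(Y_1,Y_2)$, first fix the parities of the $2k$ polynomials, and then use Remark \ref{rem:model} (ii). This costs a factor $4^k$. We prove the lower bound in two steps.

\vskip5pt
\noindent{\bf Step I.} We show that $R_k\ge\mathrm{rank}\,\Gamma$. For the Gaussian pairs, restrict to polynomials in $Z$ and $\tilde Z$. For the Rayleigh pair, restrict to polynomials in $Y_1^2$ and $Y_2^2$, that is, in $NN^*$ and $\tilde N\tilde N^*$. Then \eqref{rule} applies, and the $a_i$ are identified with polynomials in a Gaussian or an exponential random variable $X$.

The functionals $\varphi_\rho(a)=\prod_{B\in\rho}\E\prod_{i\in B}a_i(X)$, $\rho\in\mathcal P(k)$, are linearly independent. To see this, recall that polynomials are dense in $L^k$ of the law of $X$. So a linear relation among the $\varphi_\rho$ extends to bounded functions $a_i$. Given $\rho'$, choose disjoint sets of positive probability, one for each block of $\rho'$, and let $a_i$ be the indicator of the set attached to the block containing $i$. Then $\varphi_\rho(a)\ne0$ exactly when $\rho$ refines $\rho'$. This triangularity forces the relation to be trivial.

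By M\"obius inversion, the $\kappa_\rho$ are linearly independent too. We can therefore choose $\#\mathcal P(k)$ tuples $a$ of polynomials for which the square matrix $((\kappa_\rho(a)))$ is invertible, and likewise for $b$. By \eqref{rule}, the matrix of the values of $\varphi(a_1b_1\cdots a_kb_k)$ on these tuples has the same rank as $\Gamma$. By \eqref{sep}, its rank is at most $R_k$.

\vskip5pt
\noindent{\bf Step II.} Taking $a_k=b_k=1$ shows that $R_k$ is non-decreasing, so we may assume $k=3m$. For a permutation $\tau$ of $\{1,\dots,m\}$, define
\begin{align*}
\rho_\tau&=\big\{\{1,4,\dots,3m-2\}\big\}\cup\big\{\{3\tau(j)-1,\,3j\}:1\le j\le m\big\},\\
\sigma_\tau&=\big\{\{2,5,\dots,3m-1\}\big\}\cup\big\{\{3\tau(j)-2,\,3j\}:1\le j\le m\big\}.
\end{align*}
In the sum \eqref{Gamma} for $\Gamma(\rho_\tau,\sigma_{\tau'})$, we have $x_{3j-2}=0$, and all the $y_{3j-1}$ have a common value $v$. Rename $x_{3j-1}$ and $y_{3j-2}$ as $x_j$ and $y_j$. The walk then consists of the $m$ loops
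\[
0\to y_j\to x_j\to v\to x_{\tau(j)}\to y_{\tau'(j)}\to0,\qquad 1\le j\le m.
\]
Put $A_v(x,y)=h(y)h(x-y)h(v-x)$ and $V_\tau(v,x,y)=\prod_{j=1}^mA_v(x_{\tau(j)},y_j)$. Then
\[
\Gamma(\rho_\tau,\sigma_{\tau'})=\sum_{v,x,y}\ \prod_{j=1}^mA_v(x_j,y_j)\ \prod_{j=1}^m\overline{A_v(x_{\tau(j)},y_{\tau'(j)})}
=\sum_{v,x,y}V_{\tau'}(v,x,y)\,\overline{V_\tau(v,x,y)}.
\]
For the last equality, reorder the first product by $\tau'$, and rename $y_{\tau'(j)}$ as $y_j$. Thus this $m!\times m!$ submatrix of $\Gamma$ is the Gram matrix of the vectors $V_\tau$.

Fix $v$ and distinct integers $x_1,\dots,x_m$. On $\Z+\frac12$, the function $A_v(x_i,\cdot)$ is a non-zero multiple of $1/(y(x_i-y))$. These $m$ functions are linearly independent, because the rational functions $1/(x_i-y)$ have distinct poles. Hence their tensor products, taken in the $m!$ possible orders, are linearly independent. These products are the functions $V_\tau(v,x,\cdot)$. So the Gram matrix is invertible, and $\mathrm{rank}\,\Gamma\ge m!$.
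\end{proof}

\section{\#P-hardness of the joint moments}\label{sec4}

A sum with many terms may still be easy to evaluate, as the determinant shows. We now rule this out. Words are written out letter by letter, so that the size of the input $w$ is $|w|$. Fix $0<\varepsilon\le1$. An \emph{$\varepsilon$-approximation} for a pair of variables is any map $\hat\varphi$ from words to $\Z+\iota\Z$ such that
\begin{equation}\label{oracle}
|\hat\varphi(w)-\varphi(w)|\le1+2^{-|w|^\varepsilon}|\varphi(w)|\quad\text{for all } w.
\end{equation}
Recall Valiant's theorem \cite{V} that computing the permanent of a matrix with entries in $\{0,1\}$ is \#P-complete.

\begin{theorem}\label{thm:hard}
Fix $0<\varepsilon\le1$. Consider one of the pairs in \eqref{pairs}, or the pair $(N,d(\theta))$ for a fixed $\theta\in[-\pi,\pi]\setminus\{0\}$. There is a deterministic polynomial time algorithm which, given any $\varepsilon$-approximation for this pair as an oracle, computes the permanent of a matrix with entries in $\{0,1\}$. Hence every $\varepsilon$-approximation is \#P-hard under Turing reductions.
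\end{theorem}

If constants may be added to the letters, then even the sign is hard to find. The proof of the following consequence is in the Appendix.

\begin{corollary}\label{cor:sign}
Let $(X_1,X_2)$ be $(Z,\tilde Z)$ or $(Y_1,Y_2)$. Given $j_1,\dots,j_L\in\{1,2\}$ and rationals $\lambda_1,\dots,\lambda_L$ in binary, it is \#P-hard under Turing reductions to decide whether
$\varphi\big((X_{j_1}+\lambda_1)\cdots(X_{j_L}+\lambda_L)\big)>0$.
\end{corollary}

\begin{remark}
(i) The value $\theta=0$ has to be excluded, since $d(0)=1$. The hardness is also not due to the marginals. For an independent or a half independent pair, the moment of a word is $0$ or a product of two marginal moments. For a free pair, decomposing a non-crossing partition along the block of the first letter gives a polynomial time recursion over the subwords.

(ii) For the pairs in \eqref{pairs}, the theorem is sharp, in that a \#P oracle suffices to attain \eqref{oracle}. Apply \eqref{walk} with one letter in each factor, so that $k=|w|$. By \eqref{young}, the walks with a step longer than $M$ contribute at most $k^{O(k)}M^{-1/k}$. It is therefore enough to add $2^{k^{O(1)}}$ terms, each of which can be computed to the required accuracy in polynomial time.
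\end{remark}

The proof uses the growth of Gaussian moments in two ways. Their size forces very high powers of one variable to sit at a single site of the walk in \eqref{walk}. Their divisibility by a prime $p$ then forces, modulo $p$, certain powers of the other variable to sit at distinct sites. What remains is a permanent.

\subsection{An auxiliary average}

For the pair $(Z,\tilde Z)$, put $\alpha=2$ and $\xi_x=\sqrt2\,\mathrm{Re}\,\zeta_x$. For the other pairs, put $\alpha=1$ and $\xi_x=\zeta_x$. In both cases,
\[
\mu(l)\coloneqq\E|\xi_0|^{2l}=\prod_{i=0}^{l-1}(\alpha i+1).
\]
A monomial in $\xi_0,\bar\xi_0$ of odd degree has mean $0$. One of degree $2l$ has mean $\mu(l)$, unless $\alpha=1$ and the powers of $\xi_0$ and $\bar\xi_0$ differ, when the mean is $0$. Since $\alpha(l+i)+1\ge2(\alpha i+1)$ for $i<l$, we have
\begin{equation}\label{super}
\mu(l+l')\ge2^{\min(l,l')}\mu(l)\mu(l').
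\end{equation}

Let $s=(s_1,\dots,s_r)$ and $t=(t_1,\dots,t_r)$ be vectors of non-negative integers. Put
\[
k=2r,\qquad \ell=r+\sum_{i=1}^r(s_i+t_i),\qquad f_{2i-1}(z)=z|z|^{2s_i},\qquad f_{2i}(z)=\bar z|z|^{2t_i}.
\]
The total degree of $f_1,\dots,f_k$ is $2\ell$. For real $u$, Parseval's identity shows that $\omega_u(x)=|h(x-u)|^2$ is a probability distribution on $\Z$. Define
\begin{equation}\label{Phi}
\Phi(u)=\sum_{x\in\Z^k}\ \prod_{i=1}^k\omega_u(x_i)\ \E\prod_{i=1}^kf_i(\xi_{x_i})=\sum_{\rho\in\mathcal P(k)}P_u(\rho)M_\rho.
\end{equation}
Here $P_u(\rho)$ is the probability that, for iid $x_1,\dots,x_k$ with law $\omega_u$, the level sets of $i\mapsto x_i$ are exactly the blocks of $\rho$. Also $M_\rho=\prod_{B\in\rho}\E\prod_{i\in B}f_i(\xi_0)$, which is an integer between $0$ and $\mu(\ell)$.

Let $\mathcal T_k$ be the set of functions $F(u)=\sum_{|l|\le k}F_le^{2\pi\iota lu}$ with all $F_l\in\Z$. For $F\in\mathcal T_k$ and $m\ge1$, the average
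\[
[F]_m\coloneqq\frac1m\sum_{j=0}^{m-1}F(j/m)=\sum_{m\mid l}F_l
\]
is an integer.

\begin{lemma}\label{lem:int}
For every $\rho\in\mathcal P(k)$, the function $u\mapsto(2k)!\,P_u(\rho)$ belongs to $\mathcal T_k$. For all pair partitions $\rho$ it is the same function $G$. The coefficients of $G$ can be computed in time polynomial in $k$, and $1\le[G]_m\le(2k)!$ for $m\ge2$.
\end{lemma}

\begin{proof}
Let $\beta_i$ be the density of a sum of $2i$ independent uniform random variables on $(-\frac12,\frac12)$. Its Fourier transform is $|h|^{2i}$. By Poisson summation,
\[
\gamma_i(u)\coloneqq\sum_{x\in\Z}\omega_u(x)^i=\sum_{|l|<i}\beta_i(l)e^{2\pi\iota lu}.
\]
The usual formula for this density gives
\[
(2i-1)!\,\beta_i(l)=\sum_{j=0}^{2i}(-1)^j\binom{2i}{j}(l+i-j)_+^{2i-1}\in\Z.
\]
The probability that $i\mapsto x_i$ is constant on each block of $\sigma$ is $\prod_{B\in\sigma}\gamma_{|B|}(u)$. By M\"obius inversion, $P_u(\rho)$ is an integer combination of such products. As $\prod_{B\in\sigma}(2|B|-1)!$ divides $(2k)!$, the first claim follows.

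For a pair partition, $P_u(\rho)$ is $r!$ times the $r$th elementary symmetric function of the numbers $\omega_u(x)^2$. Newton's identities compute this from $\gamma_2,\gamma_4,\dots,\gamma_{2r}$ in polynomial time. Finally, $0\le G\le(2k)!$, and $G(u)>0$ for $u\notin\Z$, because then $\omega_u$ has infinite support. So the integer $[G]_m$ is positive for $m\ge2$.
\end{proof}

\subsection{Recovering the average from the joint moments}

From now on, the pair and $\varepsilon$ are fixed as in Theorem \ref{thm:hard}, and all algorithms may query $\hat\varphi$. Decreasing $\varepsilon$ only weakens \eqref{oracle}, so we assume that $1/\varepsilon$ is an integer.

\begin{lemma}\label{lem:hub}
For the pairs in \eqref{pairs}, let $u=1/2$. For $(N,d(\theta))$, let $u=j\theta/2\pi$ with a given integer $0\le j\le2k$. Given $s$, $t$ and a positive integer $T$, one can compute $\Phi(u)$ within $2^{-T}$ in time polynomial in $\ell+T$.
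\end{lemma}

\begin{proof}
For $K\ge1$, consider the word
\[
W_K=\begin{cases}
\prod_{i=1}^kf_i(N)(\tilde N\tilde N^*)^K&\text{for }(N,\tilde N),\\[3pt]
\prod_{i=1}^rX_1^{2s_i+1}X_2^{2K}X_1^{2t_i+1}X_2^{2K}&\text{for }(X_1,X_2)=(Z,\tilde Z)\text{ or }(Y_1,Y_2),\\[3pt]
\prod_{i=1}^kf_i(N)\,d(\theta)^j(NN^*)^Kd(\theta)^{*j}&\text{for }(N,d(\theta)).
\end{cases}
\]
For $y\in\Z$, let $\eta_y=\xi_y$ in the last case, and $\eta_y=\xi_{y+1/2}$ in the others. By Theorem \ref{thm:walk} and Remark \ref{rem:model},
\begin{equation}\label{WK}
\varphi(W_K)=\sum_{\substack{x,y\in\Z^k\\y_1=0}}\ \prod_{i=1}^kh(y_i+u-x_i)\,h(x_{i+1}-y_i-u)\ \E\prod_{i=1}^kf_i(\xi_{x_i})|\eta_{y_i}|^{2K},
\end{equation}
where $x_{k+1}=x_1$.

A non-zero expectation in \eqref{WK} equals $\prod_z\mu(n_zK+l_z)$. Here $z$ runs over the sites, $n_z$ is the number of factors $|\eta_{y_i}|^{2K}$ at $z$, and $2l_z$ is the total degree of the $f_i$ at $z$. Thus $\sum n_z=k$ and $\sum l_z=\ell$, and
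\begin{equation}\label{sitebound}
\prod_z\mu(n_zK+l_z)\le(2kK+2\ell)^\ell\prod_z\mu(n_zK).
\end{equation}

Denote the sum of the terms with $y_1=\dots=y_k=0$ by $\mu(kK)\Psi(K)$. The weights of these terms are $\prod_i\omega_u(x_i)$, so $0\le\Psi(K)\le(2kK+2\ell)^\ell$. For the pairs in \eqref{pairs}, $\eta_0$ is independent of the $\xi_{x_i}$, and $\Psi(K)=\Phi(u)$. For $(N,d(\theta))$, we get $\Psi(K)$ from \eqref{Phi} on replacing, in each non-zero term, the factor $l_0!$ of the site $0$ by $(kK+1)\cdots(kK+l_0)$. In all cases, $\Psi$ is a polynomial of degree at most $\ell$, and $\Psi(0)=\Phi(u)$.

In every other term, at least two of the $n_z$ are positive. Then \eqref{super} gives $\prod_z\mu(n_zK)\le2^{-K}\mu(kK)$. For $q=2k/(2k-1)$, we have
\[
\sum_{m\in\Z}|h(m\pm u)|^q\le2+2\sum_{m\ge1}(\pi m)^{-q}\le4k.
\]
So, by \eqref{young}, the absolute values of the weights in \eqref{WK} add up to at most $(4k)^{2k}$. With $\Lambda=(4k)^{2k}(2kK+2\ell)^\ell$, it follows from \eqref{sitebound} that
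\[
\Big|\frac{\varphi(W_K)}{\mu(kK)}-\Psi(K)\Big|\le2^{-K}\Lambda.
\]
Since $|W_K|\ge K$ and $\mu(kK)\ge2^K$, \eqref{oracle} now shows that $\hat\varphi(W_K)/\mu(kK)$ is within $4\Lambda\,2^{-K^\varepsilon}$ of $\Psi(K)$.

Query $W_K$ for $K=K_0,\dots,K_0+\ell$, where $K_0\ge2\ell$, and extrapolate to $K=0$ by Lagrange's formula. Its coefficients are at most $(K_0+\ell)^\ell$ in absolute value. As $k\le2\ell$, we obtain $\Psi(0)$ with error at most $2^{-K_0^\varepsilon}K_0^{O(\ell)}$. This is less than $2^{-T}$ when $K_0=C(\ell+T)^{2/\varepsilon}$ and $C=C(\varepsilon)$ is a large integer. All the queried words have polynomial length.
\end{proof}

Next we turn these approximations into an exact integer. No arithmetic condition on $\theta$, not even computability, is needed.

\begin{lemma}\label{lem:exact}
Let $F=(2k)!\,\Phi$. Given $s$ and $t$, one can find an integer $m\in[2,2k]$ and the integer $[F]_m$ in time polynomial in $\ell$.
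\end{lemma}

\begin{proof}
By Lemma \ref{lem:int}, $F\in\mathcal T_k$. Put $H=(2k)!\,\mu(\ell)$. Then $0\le F\le H$ and $F(0)=H$. For the pairs in \eqref{pairs}, Lemma \ref{lem:hub} and rounding give the integer $F(1/2)$, and we take $m=2$.

Now consider $(N,d(\theta))$, and let $u_0=\theta/2\pi$. By \eqref{walk}, $\varphi((NN^*)^Kd(\theta))=K!\,h(u_0)$. The number $h(u_0)$ has argument $\pi u_0$ and modulus at least $2/\pi$. So the oracle supplies any polynomial number of bits of $u_0$.

Fix a rational $0<c<\min\{|u_0|/2,\,1/60\}$, and let $\delta=c/(kH)$. From polynomially many bits of $u_0$, we can certify that one of the following two cases holds.

\paragraph{Case I} $\mathrm{dist}(ju_0,\Z)\ge\delta$ for all $1\le j\le2k$. Then the $2k+1$ points $e^{2\pi\iota ju_0}$, $0\le j\le2k$, are at distance at least $\delta$ from each other. Now $e^{2\pi\iota ku}F(u)$ is a polynomial of degree at most $2k$ in $e^{2\pi\iota u}$. So Lagrange's formula expresses $F(1/2)$ through these points and the values $F(ju_0)$. Errors in the points and values are magnified by at most $\delta^{-O(k)}$, whose logarithm is polynomial in $\ell$. Hence Lemma \ref{lem:hub} gives $F(1/2)$ exactly, and we take $m=2$.

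\paragraph{Case II} We have found integers $1\le j\le2k$ and $i$ with $|ju_0-i|\le2\delta$. Since $2\delta<|u_0|=\mathrm{dist}(u_0,\Z)$, the fraction $i/j$ is not an integer. Let $m\in[2,2k]$ be its reduced denominator. For $0\le l<m$, the numbers $li/j$ run through $0,1/m,\dots,(m-1)/m$ modulo $1$, and $|lu_0-li/j|\le2\delta$. By Bernstein's inequality, $|F'|\le2\pi kH$. Therefore
\[
\Big|\frac1m\sum_{l=0}^{m-1}F(lu_0)-[F]_m\Big|\le4\pi kH\delta<\frac14,
\]
and Lemma \ref{lem:hub} and rounding give $[F]_m$.
\end{proof}

\subsection{Reduction modulo primes}

\begin{lemma}\label{lem:modp}
Let $p$ be an odd prime, and suppose that $s_i\ge p/(2\alpha)$ for all $i$. Then, for $F=(2k)!\,\Phi$ and every $m\ge1$,
\begin{equation}\label{cong}
[F]_m\equiv[G]_m\,\per\big((\mu(s_i+t_j+1))\big)_{1\le i,j\le r}\pmod p.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{Phi} and Lemma \ref{lem:int}, $[F]_m$ is an integer combination of the $M_\rho$, in which each pair partition has coefficient $[G]_m$. Suppose that a block of $\rho$ contains two odd indices $2i-1$ and $2i'-1$. Its factor in $M_\rho$ is either $0$, or $\mu(l)$ with $l>s_i+s_{i'}\ge p/\alpha$. In the latter case, $p$ is one of the factors in the product defining $\mu(l)$. Either way, $p\mid M_\rho$.

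Thus, if $p\nmid M_\rho$, the $r$ odd indices lie in different blocks. Each block has even size, since otherwise $M_\rho=0$. So every odd index shares its block with an even index. There are only $r$ even indices, and hence $\rho=\{\{2i-1,2\tau(i)\}:1\le i\le r\}$ for a permutation $\tau$. For this partition, $M_\rho=\prod_i\mu(s_i+t_{\tau(i)}+1)$. Summing over $\tau$ gives \eqref{cong}.
\end{proof}

The last ingredient does not involve random matrices. We prove it in the Appendix.

\begin{lemma}\label{lem:vand}
The permanent of a matrix with entries in $\{0,1\}$ can be computed in polynomial time from an oracle for $\per((\nu_i^{t_j}))_{1\le i,j\le r}$, where the integers $\nu_i\ge1$ and $t_j\ge0$ are given in unary.
\end{lemma}

\begin{proof}[{\bf Proof of Theorem \ref{thm:hard}}]
By Lemma \ref{lem:vand}, it suffices to compute $\Pi=\per((\nu_i^{t_j}))$ in time polynomial in $r$, $\nu=\max_i\nu_i$ and $\Delta=\sum_jt_j$. Let $k=2r$. Call a prime $p$ \emph{good} if $p>4\Delta\nu+6$ and $p$ divides none of $[G]_2,\dots,[G]_{2k}$. This can be tested by Lemma \ref{lem:int}.

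Fix a good prime $p$. For $\lambda=0,1,\dots,\Delta$, put
\[
s_i=\lceil p/(2\alpha)\rceil+\lambda\nu_i,\qquad1\le i\le r.
\]
Lemma \ref{lem:exact} gives some $m\in[2,2k]$ and $[F]_m$. As $[G]_m$ is invertible modulo $p$, \eqref{cong} gives the residue modulo $p$ of
\[
\per\big((\mu(s_i+t_j+1))\big)=Q(\lambda)\prod_{i=1}^r\mu(s_i+1),
\]
where
\[
Q(\lambda)=\per\Big(\Big(\prod_{l=1}^{t_j}\big(\alpha(s_i+l)+1\big)\Big)\Big).
\]
The largest factor in $\mu(s_i+1)$ is $\alpha s_i+1\le p/2+2\Delta\nu+3<p$. So we can divide by $\prod_i\mu(s_i+1)$, and we obtain $Q(\lambda)$ modulo $p$.

Now $Q$ is a polynomial in $\lambda$ of degree $\Delta$ with integer coefficients, and its leading coefficient is $\alpha^\Delta\Pi$. The points $0,\dots,\Delta$ are distinct modulo $p$, and $p\nmid\alpha$. Interpolation over $\Z/p\Z$ therefore yields $\Pi$ modulo $p$, in time polynomial in $r$ and $p$.

We have $0<\Pi\le r!\,\nu^\Delta$, so $1+\lceil\log_2(r!\,\nu^\Delta)\rceil$ good primes determine $\Pi$ by the Chinese remainder theorem. By Lemma \ref{lem:int}, at most $4\Delta\nu+6+2k\log_2((2k)!)$ primes are not good. Since the $i$th prime is $O(i^2)$, enough good primes of polynomial size exist. The theorem follows.
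\end{proof}

\appendix
\section{Proofs of the auxiliary results}

\begin{proof}[{\bf Proof of Lemma \ref{lem:vand}}]
Let $A=((A_{ij}))$ be a $g\times g$ matrix with entries in $\{0,1\}$, and let $\beta=g^2+1$. Put
\[
t_i=1+i\beta,\qquad t_{g+i}=\beta^2(1+i\beta),\qquad1\le i\le g.
\]
For $I\subset\{1,\dots,2g\}$, let $t(I)=\sum_{i\in I}t_i$. There are no carries when this sum is formed in base $\beta$. Its two lowest digits are the number and the sum of the $i\le g$ with $i\in I$. Its next two digits are the number and the sum of the $j\le g$ with $g+j\in I$. Hence $t(I)<\beta^4$, and
\begin{equation}\label{sidon}
t(I)=t_i+t_{g+j}\quad\text{if and only if}\quad I=\{i,g+j\}.
\end{equation}

Let $q>\beta^4$ be a prime. For $1\le l\le q-1$, put $\psi_l=A_{ij}$ if $l=t_i+t_{g+j}$, and $\psi_l=0$ if $l$ is not of this form. The matrix $((c^l))_{1\le c,l\le q-1}$ is invertible modulo $q$. So we can find $n_c\in\{1,\dots,q\}$ with
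\[
\sum_{c=1}^{q-1}n_cc^l\equiv\psi_l\pmod q,\qquad1\le l\le q-1.
\]
Let the list $\nu_1,\dots,\nu_r$ contain each $c$ exactly $n_c$ times. Then $2g\le r\le q^2$. Put $t_j=0$ for $2g<j\le r$. By M\"obius inversion on $\mathcal P(2g)$,
\[
\frac{\per((\nu_i^{t_j}))}{(r-2g)!}
=\sum_{\substack{i_1,\dots,i_{2g}\\ \text{distinct}}}\ \prod_{j=1}^{2g}\nu_{i_j}^{t_j}
=\sum_{\rho\in\mathcal P(2g)}\ \prod_{I\in\rho}\Big[(-1)^{|I|-1}(|I|-1)!\sum_{i=1}^r\nu_i^{t(I)}\Big].
\]
The oracle gives the integer on the left exactly. On the right, the innermost sum is $\psi_{t(I)}$ modulo $q$. By \eqref{sidon}, only the partitions into pairs $\{i,g+j\}$ survive modulo $q$, and their total is $(-1)^g\per A$. Thus we know $\per A$ modulo $q$. Since $0\le\per A\le g!$, the first $g^2$ primes above $\beta^4$ determine it.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:sign}}]
All moments of $(X_1,X_2)$ are real. Indeed, the expectations in \eqref{walk} are real, and a closed walk has an even number of half-integer steps. By H\"older's inequality for the trace, a word of length $l\le L$ has moment at most $L^l$ in absolute value.

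Given $w=X_{j_1}\cdots X_{j_L}$, put $p_0=1$ and
\[
p_i(\lambda)=\varphi\big((X_{j_1}+\lambda)\cdots(X_{j_i}+\lambda)\big),\qquad 1\le i\le L.
\]
For $\lambda\ge4L^2$, expanding the product gives
\[
|\lambda^{-i}p_i(\lambda)-1|\le(1+L/\lambda)^L-1<1/3.
\]
Hence $p_i(\lambda)>0$, and $p_i(\lambda)/p_{i-1}(\lambda)\in[\lambda/2,2\lambda]$.

If the last factor in $p_i(\lambda)$ is changed to $X_{j_i}+\lambda-c$, the state becomes $p_i(\lambda)-c\,p_{i-1}(\lambda)$. So, with an oracle for positivity, bisection in $c$ finds each ratio $p_i(\lambda)/p_{i-1}(\lambda)$ to any polynomial number of bits. Multiplying the ratios gives $p_L(\lambda)$. Do this for $\lambda=4L^2,\dots,4L^2+L$, and extrapolate the polynomial $p_L$, of degree $L$, to $\lambda=0$. Only $O(L\log L)$ bits are lost. We obtain an integer within $1$ of $p_L(0)=\varphi(w)$, and Theorem \ref{thm:hard} applies.
\end{proof}

\end{document}
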